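# Lossless splitting in monotone recognition on high-dimensional grids with bounded sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification, by queries, of a monotone binary function on a grid with sides $k_1,\dots,k_n$. If the grid is split into parts that are recognized independently, the parts can be processed in parallel, or one after another in small memory, but the total number of queries usually grows. We prove that this loss can be avoided. Let $2\le k_i\le k$ and $n\ge D=\lceil Ck^4\rceil$, where $C$ is an absolute constant. Then the grid splits into sub-grids of dimension at most $D$ whose complexities add up to exactly the size of its two middle levels. This determines the Shannon complexity of these grids. For fixed $k$, the optimum is attained with working memory polynomial in $n$, and also by processors that never communicate. For the binary cube of odd dimension, three-dimensional sub-grids suffice, and their number is within a factor 4 of the largest possible in any splitting without loss.

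**Keywords:** Monotone Boolean function; Grid; Recognition; Symmetric chains; Parallel algorithm

## 1. Introduction and preliminaries

Many problems of pattern recognition, data mining and discrete optimization reduce to restoring a monotone function from few of its values. The least number of queries needed on the binary cube was found by G. Hansel [6]. V. Alekseev [1] carried the method over to multi-valued grids, losing a factor logarithmic in the longest side. Both algorithms are global: each query is chosen with the help of answers collected all over the domain.

As an example, let a device be tested under $n$ kinds of load, where failure persists when a load increases. Several laboratories divide the load vectors among themselves in advance. Each then finds the failures in its own share without seeing the results of the others. How many additional tests does this cost?

L. Aslanyan and H. Sahakyan [2,3] proposed such a splitting of grids, in order to make recognition parallel and to reduce its memory. They accepted a larger number of queries as the price. We show that, for grids of large dimension with bounded sides, parts of polynomial size can be chosen so that the worst-case number of queries does not increase at all.

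Let $\Xi_k=\{0,1,\dots,k-1\}$. A *grid* of dimension $n$ with *sides* $k_1,\dots,k_n$ is the set $\Xi=\Xi_{k_1}\times\dots\times\Xi_{k_n}$ with the component-wise order. The binary cube is $E^n=\Xi_2^n$. The *rank* and the *height* of a vertex are
$$|x|=\sum_i x_i,\qquad \operatorname{ht}(x)=|x|-\frac12\sum_i(k_i-1).$$
A *level* consists of all vertices of one height. The two *middle levels* are those with heights in $(-1,1]$. For $X\subseteq\Xi$, let $\mu(X)$ be the number of vertices of $X$ in the middle levels.

A function $f:X\to\{0,1\}$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. A *query* asks for one value $f(x)$, $x\in X$. The *Shannon complexity* $\phi(X)$ is the least worst-case number of queries of a deterministic algorithm that identifies every monotone function on $X$.

A *splitting* is a partition of $\Xi$ into nonempty parts $X_1,\dots,X_N$. Its *cost* is $\sum_i\phi(X_i)$. Always
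$$\mu(\Xi)\le\phi(\Xi)\le\sum_i\phi(X_i).\tag{1.1}$$
For the first inequality, take the function that changes from 0 to 1 between the middle levels. It stays monotone when its value at any one middle vertex is changed, so all these vertices must be queried. We call a splitting *lossless* if its cost equals $\phi(\Xi)$.

Our main result is Theorem 4. If $2\le l\le k_i\le k$ and $n\ge D=\lceil Ck^4/l^2\rceil$, then both inequalities in (1.1) are equalities for an explicit splitting into sub-grids of dimension at most $D$.

Section 2 surveys earlier results. Section 3 constructs the decomposition and an optimal order of queries in its parts. Section 4 gives the identification algorithms and bounds the number of parts of any lossless splitting. Section 5 contains concluding remarks.

## 2. Current state/overview

The first general estimates are due to V. Korobkov [9]. The binary case has an exact solution.

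**Theorem 1** ([6]). $\phi(E^n)=\mu(E^n)=\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$.

Hansel partitions $E^n$ into chains. The values on shorter chains leave at most two vertices of each longer chain undetermined, so the chains are not treated independently.

**Theorem 2** ([1]). *Let $M$ and $M'$ be the lower and upper middle levels of a grid $\Xi$ with longest side $k$. Then*
$$|M|+|M'|\le\phi(\Xi)\le |M|+\lfloor\log_2k\rfloor\,|M'|.$$

The bounds agree for $k\le3$. A. Serzhantov [11] improved the upper bound for a special class of grids. The related problem of searching a monotone array of fixed dimension was studied by N. Linial and M. Saks [10] and by Y. Cheng, X. Sun and Y. L. Yin [5]. They obtained asymptotically optimal algorithms in dimensions 3 and 4, respectively.

G. Tonoyan [13] and N. Sokolov [12] reduced the memory used in the binary case. In Tonoyan's method the chains are computed rather than stored, and the accumulated answers serve as input. For [11–13] we rely on the account in [2]. We know of no earlier query-optimal algorithm whose entire working memory is polynomial in $n$, even for $E^n$.

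The cube-split of [2] partitions $\Xi_k^n$ into binary cubes. For fixed even $k$ its cost is asymptotic to $4k^n/\sqrt{2\pi n}$, which is about $\sqrt{(k^2-1)/3}$ times $\mu(\Xi_k^n)$. Each part has $2^n$ vertices.

We use two classical facts. A *symmetric chain* of size $a$ is a chain consisting of one vertex at each of the heights $-(a-1)/2,\dots,(a-1)/2$.

**(F1)** ([4]) The product of symmetric chains of sizes $a$ and $b$ has an explicit partition into symmetric chains of sizes $a+b-1,\ a+b-3,\dots,|a-b|+1$. Hence every grid has a partition into symmetric chains.

**(F2)** ([7,8]) The level sizes of a grid form a log-concave sequence. Grids also have the normalized matching property: for two consecutive levels, there is a probability distribution on their comparable pairs whose two marginals are uniform.

## 3. On a balanced decomposition of the grid

**Grid-split.** Divide the coordinates into groups and choose a symmetric chain in the grid of each group. We call the product of these chains a *symmetric sub-grid*. It is isomorphic to a grid, and the isomorphism preserves heights. Such products are standard in Sperner theory. Here the groups will depend on the part.

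Fix $D$ with $2\le D\le n$, and start with the $D$ chains $\Xi_{k_1},\dots,\Xi_{k_D}$. For $j=D+1,\dots,n$, multiply a shortest current chain by $\Xi_{k_j}$ and partition the product by (F1). Continue separately with each resulting chain in place of the old one. The leaves of this branching process partition $\Xi$ into symmetric sub-grids. We call this partition the *$D$-split*.

**Lemma 1.** *Let $2\le l\le k_i\le k$ for all $i$. The sides $s_1\le\dots\le s_D$ of every part of the $D$-split satisfy $s_2\ge l$ and $s_D\le s_2+k-1$.*

**Proof.** Both inequalities hold initially. A step replaces $s_1$ by a number at most $s_1+k-1\le s_2+k-1$, and does not decrease the second smallest side. ∎

Thus, for large $D$, almost all sides of a part can be arranged in equal pairs. The rest of this section shows how to recognize such a part optimally.

**Scans and links.** List the vertices of a grid in some order. The *scan* visits them in this order and queries a vertex only if its value does not follow, by monotonicity, from the values at earlier vertices.

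A pair $x<y$ whose heights differ by 2 is a *link* if some vertex $s$ with $x<s<y$ is earlier than both. We call $s$ a *separator*. The next lemma is a local form of Hansel's argument with relative complements.

**Lemma 2.** *If all consecutive pairs of a chain are links, the scan queries at most one vertex of that chain.*

**Proof.** Let $x<y$ belong to the chain. If $x$ is earlier than $y$, take a separator $s$ of the chain's link that starts at $x$. Otherwise take a separator of its link that ends at $y$. In both cases $x<s<y$, and $s$ is earlier than both. If $f(s)=0$, then $x$ is not queried. If $f(s)=1$, then $y$ is not queried. ∎

**The order of the scan.** Let $P=A\times B\times Z$, where $A$ and $B$ are grids and $Z$ is a chain of size $c$. Write
$$Z=\{-\rho,-\rho+1,\dots,\rho\},\qquad\rho=(c-1)/2.$$
A vertex $(u,v,z)$ belongs to the *layer* $z$ and to the *node* $(d,z)$, where $d=|v|-|u|$. We allow every integer $d$, so nodes may be empty.

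Put $z_0=1$, $\eta=0$ for odd $c$, and $z_0=\frac12$, $\eta=1$ for even $c$. For a parameter $\lambda\in\{0,3\}$, define the *ridge* $\gamma(z)$ of each layer by
$$\gamma(-z_0-i)=\tfrac12+\lambda i,\qquad \gamma(z_0+i)=\tfrac12+\lambda i+\eta\qquad(i=0,1,\dots).$$
For odd $c$, also put $\gamma(0)=\frac12$.

The layers are scanned by increasing $|z|$. Inside a layer, vertices are scanned by decreasing $|d-\gamma(z)|$. Ties are resolved by decreasing rank if $z>0$ and by increasing rank otherwise. Remaining ties are resolved lexicographically.

For even $c$ there is one exception. We first scan the vertices of layer $-\frac12$ with $d\ge2$, then layer $\frac12$, and then the rest of layer $-\frac12$. Each of these three portions keeps the internal order just described.

**Arcs.** Say that $d'=d\pm1$ is *outward* from $d$ in layer $z$ if $|d'-\gamma(z)|\ge|d-\gamma(z)|$. Whenever both layers exist, draw the following arcs between nodes:

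- (a) $(d,z)\to(d',z+1)$, if $z>0$ and $d'$ is outward from $d$ in layer $z$;
- (b) $(d',z-1)\to(d,z)$, if $z<0$ and $d'$ is outward from $d$ in layer $z$;
- (c) $(d,-z_0)\to(d+\eta,z_0)$, for every $d$.

**Lemma 3.** *Let $x<y$ have heights differing by 2. If they lie in the same node, or an arc leads from the node of $x$ to the node of $y$, then they form a link.*

**Proof.** The exception for even $c$ does not change the relative order of two vertices of layer $-\frac12$ whose values of $d$ differ by 1.

If $x$ and $y$ lie in $(d,z)$, the two vertices between them lie in $(d\pm1,z)$. The one farther from the ridge is a separator.

For (a), let $s$ be $y$ with its last coordinate lowered by 1. Its layer is earlier than that of $y$. It is at least as far from the ridge as $x$ and has greater rank, so it is also earlier than $x$. For (b), argue in the same way with $x$ raised by 1 in its last coordinate.

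For (c) with odd $c$, the vertex between $x$ and $y$ lies in layer 0, which is scanned first. For even $c$ and $d\ge1$, the intermediate vertex in $(d+1,-\frac12)$ is a separator. For even $c$ and $d\le0$, take the intermediate vertex in $(d,\frac12)$. It precedes $x$ by the exception. It precedes $y$ because $d+1<\gamma(\frac12)=\frac32$. ∎

**Good sets of nodes.** Fix a height $w\ge0$. For a node $\nu$, let $\alpha(\nu)$ and $\beta(\nu)$ count its vertices at heights $w-1$ and $w+1$. Put $h=\alpha-\beta$. A set $K$ of nodes is *good* if, for every $U\subseteq K$,
$$S(U):=\sum_{\nu\in U}h(\nu)+\sum_{\nu\in\partial U}\alpha(\nu)\ge0.\tag{3.1}$$
Here $\partial U$ consists of the nodes of $K\setminus U$ that have an arc into $U$.

The *mirror image* of the construction is obtained by applying the central symmetry of $P$, which negates all heights, and reversing the arcs.

**Lemma 4.** *Suppose that, for every $w\ge0$, the nodes can be partitioned into good sets, both in the construction and in its mirror image. Then the scan makes at most $\mu(P)$ queries.*

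**Proof.** Inequality (3.1) is Hall's condition for the following transportation problem. Each node $\nu$ distributes the amount $\beta(\nu)$ among itself and the nodes with an arc into $\nu$. A node $\nu'$ may receive at most $\alpha(\nu')$. So a solution exists.

The vertices of a node at one height form a product of a level of $A$ and a level of $B$. By (F2), applied to each factor whose level changes, each transported amount can be spread over comparable pairs with both marginals uniform. These pairs are links by Lemma 3. We obtain a fractional matching that saturates level $w+1$. The graph is bipartite, so there is a matching of level $w+1$ into level $w-1$ along links.

The mirror image gives a matching of level $-w-1$ into level $-w+1$. Match every level of height greater than 1 downward, and every level of height at most $-1$ upward. This partitions $P$ into chains of links, each containing exactly one middle vertex. Lemma 2 finishes the proof. ∎

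**Hooks.** For the rest of the section let $B=A$. Let $g(x)$ count the vertices of $A$ of height $x/2$. The function $g$ is even, and (F2) gives
$$g(x)g(y+2i)\le g(x+2i)g(y)\qquad(x\le y,\ \ x\equiv y \!\!\pmod 2,\ \ i\ge0).\tag{3.2}$$
For $\nu=(d,z)$ and $t=w-z$,
$$\alpha(\nu)=g(t-d-1)\,g(t+d-1),\qquad \beta(\nu)=g(t-d+1)\,g(t+d+1).\tag{3.3}$$
The sequence $s\mapsto g(s-d)g(s+d)$ is even. On each parity class it is log-concave without internal zeros, and hence nonincreasing in $|s|$. Therefore
$$h(d,z)\ge0\ \text{ if }z\le w,\qquad h(d,z)\le0\ \text{ if }z\ge w.\tag{3.4}$$

A *hook* is a set of nodes
$$\bigl\{\bigl(\pm(e+|z-z^*|),\,z\bigr):z\in Z\setminus\{0\}\bigr\}$$
that forms a directed path in order of increasing $z$. Here the sign is fixed, $e\ge0$ is an integer, $z^*\in Z$ and $|z^*|\le\frac12$.

**Lemma 5.** *Every hook is good for every $w\ge0$.*

**Proof.** The weights (3.3) are even in $d$, so take the plus sign. Put $\delta=w-z^*$. This is a nonnegative integer, and $\delta\ge1$ if $z^*=-\frac12$.

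If $g(e+\delta+1)=0$, then $\beta$ vanishes on the hook and there is nothing to prove. Otherwise the denominators in
$$p_i=\frac{g(e+\delta-1+2i)}{g(e+\delta-1)},\qquad q_i=\frac{g(e-\delta-1+2i)}{g(e-\delta-1)}\qquad(i\ge0)$$
are positive. Divide all weights by their product. Then (3.3) becomes
$$(\alpha,\beta)=(q_{i+1},\,p_1q_i)\ \text{ at }z=z^*+i,\qquad(\alpha,\beta)=(q_1p_i,\,p_{i+1})\ \text{ at }z=z^*-i.$$
We have $p_1\le1$, and $p_i\le q_i$ by (3.2). Hence
$$b_i:=(1-p_1)q_i-(1-q_1)p_i\ge0.$$

Let the hook run from $z^*-r_-$ to $z^*+r_+$. If $z^*=\frac12$, set aside its lowest node, which is good by itself by (3.4). We may thus assume that either $r_+=r_-$, or $r_+=r_-+1$ and $\delta\ge1$.

The quantity $S(U)$ is additive over the maximal intervals of $U$ in the path, so let $U$ be an interval. If it has no node with $z>w$, then $S(U)\ge0$ by (3.4). Otherwise extend it to the top of the hook. By (3.4), this does not increase $S(U)$.

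Suppose $U$ starts at $z^*+i$ with $i\ge1$, and the hook has a node at $z^*+i-1$. Then each $\beta=p_1q_j$ in $U$ is at most the weight $\alpha=q_j$ of its predecessor, so $S(U)\ge0$.

In the remaining cases, if $c$ is odd, formally insert the missing node $(e,0)$ into the path and into $U$. This increases $S(U)$ by $q_1-p_1=b_1$. Now $U$ starts at $z^*-y$ with $0\le y\le r_-$. We must show that $S(U)\ge b_1$ for odd $c$, and $S(U)\ge0$ for even $c$. Summation gives
$$\sum_{\nu\in U}h(\nu)=q_{r_++1}-p_{y+1}+(1-p_1)\sum_{i=1}^{r_+}q_i-(1-q_1)\sum_{i=1}^{y}p_i.$$

If $y<r_-$, the predecessor of $U$ adds $q_1p_{y+1}$. Since $y+1\le r_+$, we get $S(U)\ge b_1+\dots+b_{y+1}$.

If $y=r_-=r_+$, then $S(U)\ge b_1+\dots+b_y$. For odd $c$ we have $y=\rho\ge1$ here, as required.

Finally, let $y=r_-$ and $r_+=y+1$. Then $c$ is even and $\delta\ge1$, so (3.2) gives $q_1p_{y+1}\le q_{y+2}$. Consequently
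$$p_{y+1}=p_1p_{y+1}+(1-p_1)p_{y+1}\le q_{y+2}+(1-p_1)q_{y+1},$$
and again $S(U)\ge b_1+\dots+b_y$. ∎

**The central nodes.** Hooks leave uncovered some nodes with small $|d|$. For these we need an estimate of local limit type, which we prove by the usual Fourier method.

**Lemma 6.** *There are absolute constants $\varepsilon,\kappa_1,\kappa_2>0$, with $32\kappa_2^2\varepsilon^2\le\kappa_1^2$, for which the following holds. Let $A$ have sides $a_i$, put $\sigma^2=\sum a_i^2$, and suppose that $2\le a_i\le\varepsilon\sigma$ for all $i$. Then there is a smooth even function $G$ such that $g(x)=|A|\,G(x)$ for all integers $x\equiv\sum(a_i-1)\pmod 2$, and*
$$\frac{\kappa_1}{\sigma}\le G(x)\le\frac{\kappa_2}{\sigma},\qquad \frac{\kappa_1}{\sigma^3}\le-G''(x)\le\frac{\kappa_2}{\sigma^3}\qquad(|x|\le4\varepsilon\sigma).$$

**Proof.** Put
$$\psi(\theta)=\frac1{|A|}\sum_xg(x)e^{\mathrm ix\theta}=\prod_i\frac{\sin a_i\theta}{a_i\sin\theta},\qquad G(x)=\frac1\pi\int_{-\pi/2}^{\pi/2}\psi(\theta)\cos x\theta\,d\theta.$$
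Fourier inversion gives $g(x)=|A|G(x)$ on the stated parity class.

The factor belonging to a side $a$ is the mean of $\cos j\theta$ over $j=1-a,3-a,\dots,a-1$. The mean of $j^2$ is $(a^2-1)/3\ge a^2/4$. If $a|\theta|\le\pi$, the factor is nonnegative, and the inequality $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$ bounds it by $1-a^2\theta^2/(2\pi^2)$. If $\pi/a\le|\theta|\le\pi/2$, its absolute value is at most $\pi/(2a|\theta|)$. In both cases its absolute value is at most $(1+a^2\theta^2/\pi^2)^{-1/2}$.

Take $\varepsilon\le\frac14$. Bernoulli's inequality gives $1+a_i^2y\ge(1+\sigma^2y/16)^{16a_i^2/\sigma^2}$ for $y\ge0$. Hence
$$|\psi(\theta)|\le\Bigl(1+\frac{\sigma^2\theta^2}{16\pi^2}\Bigr)^{-8}.\tag{3.5}$$
This proves both upper bounds, with $\kappa_2$ independent of $\varepsilon$.

For the lower bounds, consider the integrand $\theta^j\psi(\theta)\cos x\theta$ with $j\in\{0,2\}$. For $|\theta|\le1/(4\varepsilon\sigma)$ we have $\psi\ge0$ and $\cos x\theta\ge\frac12$. For $|\theta|\le1/\sigma$ we also have $\psi\ge1-\sigma^2\theta^2/6\ge\frac56$. So the range $|\theta|\le1/(4\varepsilon\sigma)$ contributes at least a positive absolute constant times $\sigma^{-j-1}$. By (3.5), the rest contributes $O(\varepsilon^{13})\,\sigma^{-j-1}$ in absolute value. Thus one $\kappa_1$ serves for all small $\varepsilon$, and we choose $\varepsilon$ last. ∎

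The preceding lemmas combine as follows.

**Theorem 3.** *Let $A$ have sides $a_i\ge2$, and put $\sigma^2=\sum a_i^2$. If $c$ and all $a_i$ are at most $\varepsilon\sigma$, then the scan of $P=A\times A\times\Xi_c$ with $\lambda=3$ makes at most $\mu(P)$ queries.*

**Proof.** We show that the connected components of the graph of arcs are good. The nodes of layer 0 are isolated, and are good by (3.4).

Every other component contains exactly one arc of type (c), say from $(e,-z_0)$. It consists of a tree growing downward from this node and of the image of that tree under $(d,-z)\mapsto(d+\eta,z)$.

Follow the lower tree. In layer $-z_0-i$, a node with $d<3i$ has the single child $d-1$, and a node with $d>3i+1$ has the single child $d+1$. The nodes with $d=3i$ and $d=3i+1$ have both children.

If $e<0$, then $d$ decreases at every step. If $e\ge0$, then $d$ increases until depth $\lfloor e/2\rfloor$. If the tree continues beyond this depth, it branches there, and afterwards $d$ decreases along both branches. Hence the components with $e<0$ or $e\ge c$ are hooks, and Lemma 5 applies.

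Each remaining component $K$ has three properties:

1. It has at most $2c$ nodes, all with $|d|\le2c$.
2. Its nodes form pairs $(d,-z)$, $(d+\eta,z)$ with $z>0$.
3. From each of its nodes with $z<0$, a directed path leads to each of its nodes with $z>0$.

The mirror image sends $(d,z)$ to $(-d,-z)$, so it preserves hooks and these three properties. By Lemma 4, it remains to deduce from them that $K$ is good.

By (3.4), we may assume $w<\rho$. For a node of $K$, put $x=w-z-d$ and $y=w-z+d$. Then $|x|,|y|\le3c$, and $3c+1\le4\varepsilon\sigma$. The common parity of $x$ and $y$ is constant along arcs. So either all weights in $K$ vanish, or, after division by $|A|^2$,
$$\alpha=G(x-1)G(y-1),\qquad h=H(x,y):=G(x-1)G(y-1)-G(x+1)G(y+1).$$

Since $G'(0)=0$, Lemma 6 gives $|G'|\le4\kappa_2\varepsilon\sigma^{-2}$ in the range concerned. Thus, for real $|x|,|y|\le3c$, we have $|H|\le16\kappa_2^2\varepsilon\sigma^{-3}$ and
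$$\frac{\partial H}{\partial x}=\bigl[G'(x-1)-G'(x+1)\bigr]G(y-1)+G'(x+1)\bigl[G(y-1)-G(y+1)\bigr]\ge\frac{2\kappa_1^2-32\kappa_2^2\varepsilon^2}{\sigma^4}\ge0.$$
By symmetry, $H$ is also nondecreasing in $y$.

Let $U\subseteq K$. If $\partial U\ne\emptyset$, then property 1 and $c\le\varepsilon\sigma$ give
$$S(U)\ge\kappa_1^2\sigma^{-2}-2c\cdot16\kappa_2^2\varepsilon\sigma^{-3}\ge0.$$

Suppose $\partial U=\emptyset$. If $U$ has no node with $z>0$, use (3.4). Otherwise, by property 3, $U$ contains every node of $K$ with $z<0$. These nodes have $h\ge0$, so it suffices to show that $h$ has a nonnegative sum on each pair of property 2.

Let $(x,y)$ and $(x',y')$ belong to the lower and upper nodes of a pair. Since $w\ge\frac12$ for even $c$,
$$x+y'=2w+\eta\ge0,\qquad y+x'=2w-\eta\ge0.$$
Therefore $H(x,y)\ge H(-y',-x')=-H(x',y')$, as required. ∎

## 4. Identification of monotone functions

Let $C=64/\varepsilon^2$, where $\varepsilon\le\frac14$ is the constant of Lemma 6. Let the sides of $\Xi$ satisfy $2\le l\le k_i\le k$, and put $D=\lceil Ck^4/l^2\rceil$.

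**Algorithm 1.**

- Form the $D$-split of $\Xi$.
- In each part, set aside a shortest chain. Among the other chains, form as many disjoint pairs of equal size as possible.
- Partition the product of all unpaired chains, including the one set aside, into symmetric chains. This splits the part into sub-grids $A\times A\times\Xi_c$.
- Scan each of these sub-grids independently, with $\lambda=3$.

**Theorem 4.** *Let $2\le l\le k_i\le k$ for all $i$, and let $n\ge D=\lceil Ck^4/l^2\rceil$. Algorithm 1 splits $\Xi$ into symmetric sub-grids $X_1,\dots,X_N$, each of dimension at most $D$ and with at most $(nk)^D$ vertices. It makes at most $\mu(X_i)$ queries in $X_i$. Consequently*
$$\sum_{i=1}^N\phi(X_i)=\phi(\Xi)=\mu(\Xi).$$
*For the grid $\Xi_k^n$ one may take $D=\lceil Ck^2\rceil$.*

**Proof.** Consider a part of the $D$-split, and write $s=s_2\ge l$. By Lemma 1, the sides $s_2,\dots,s_D$ take at most $k$ different values. Hence at most $k$ of them stay unpaired.

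The grid $A$ therefore has at least $(D-k-1)/2\ge D/4$ sides, each at least $s$. Thus $\sigma\ge s\sqrt D/2$. The number $c$ and all sides of $A$ are at most
$$(k+1)(s+k)\le\frac{4k^2s}{l}\le\frac{\varepsilon s\sqrt D}2\le\varepsilon\sigma.$$

By Theorem 3, the scan of $X_i$ makes at most $\mu(X_i)$ queries. Symmetric sub-grids preserve heights, so these numbers add up to $\mu(\Xi)$. Now apply (1.1). Every chain of $\Xi$ has at most $nk$ vertices, which gives the bound on $|X_i|$. ∎

**Corollary 1.** *Fix $k$ and assume the hypotheses of Theorem 4.*

1. *Every monotone $f$ on $\Xi$ can be identified with at most $\phi(\Xi)$ queries and with working memory polynomial in $n$, the pairs $(x,f(x))$ being sent to a write-only output.*
2. *For every $q\ge1$, the grid can be divided in advance among $q$ processors that never communicate. Together they make at most $\phi(\Xi)$ queries, and each makes at most $\phi(\Xi)/q+(nk)^D$.*

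**Proof.** Generate the parts by a depth-first traversal of the branching process, keeping only the current branch and part. Each part has polynomial size, and its order of scanning is explicit. The matchings of Lemma 4 serve only in the analysis and are never computed. This proves the first claim.

For the second, give $X_i$ to the processor numbered $\lfloor q\sum_{j<i}\mu(X_j)/\mu(\Xi)\rfloor$. ∎

The next theorem shows that a splitting cannot be made arbitrarily fine without loss. It applies to parts of any shape.

**Theorem 5.** *Let $\mu_4$ count the vertices of a grid $\Xi$ with heights in $(-2,2]$. Every splitting of $\Xi$ into $N$ parts costs at least $(\mu_4+N)/2$.*

*If, moreover, $2\le k_i\le\varepsilon\sigma$ for all $i$, where $\sigma^2=\sum k_i^2$, then the cost is at least*
$$\mu(\Xi)+\frac N2-C'\frac{\mu(\Xi)}{\sigma^2}$$
*for an absolute constant $C'$. In particular, under the hypotheses of Theorem 4, every lossless splitting has at most $2C'\phi(\Xi)/\sum k_i^2$ parts.*

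**Proof.** The heights in $(-2,2]$ give four consecutive levels. Let $f_1$ change from 0 to 1 between the lower two, and let $f_2$ do so between the upper two.

Consider an algorithm for a part $X$. As in (1.1), on input $f_i$ it must query every vertex of $X$ in the corresponding pair of levels. Its first query is the same on both inputs, and lies outside at least one of the two pairs. Hence $2\phi(X)$ exceeds the number of vertices of $X$ in the four levels by at least 1. Summing over the parts proves the first claim.

For the second, apply Lemma 6 to $\Xi$. Each of the four levels has at least $|\Xi|\,(G(0)-8\kappa_2\sigma^{-3})$ vertices, while
$$2\kappa_1|\Xi|/\sigma\le\mu(\Xi)\le2|\Xi|\,G(0).$$
So $C'=8\kappa_2/\kappa_1$ suffices. Finally, under the hypotheses of Theorem 4 we have $\varepsilon\sigma\ge\varepsilon l\sqrt D\ge k$ and $\phi(\Xi)=\mu(\Xi)$. ∎

For the binary cube of odd dimension, this bound on the number of parts is attained up to a constant factor.

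**Algorithm 2.**

- Form the 3-split of $E^n$.
- Write each part as $\Xi_a\times\Xi_b\times\Xi_c$ with $c\le a\le b$.
- Scan each part independently, with $A=\Xi_a$, $B=\Xi_b$ and $\lambda=0$.

**Theorem 6.** *Let $n\ge3$ be odd. Algorithm 2 makes at most $\phi(E^n)$ queries, and its splitting is lossless. It has at least $\phi(E^n)/(n+3)$ parts, each with at most $(n/3+1)^3$ vertices. No lossless splitting of $E^n$ has more than $4\phi(E^n)/(n+3)$ parts.*

**Proof.** By Lemma 1, $b\in\{a,a+1\}$. All heights lie in $\mathbb Z+\frac12$, so $a+b+c$ is even and $w\ge\frac12$.

Each nonempty node is now a chain whose heights increase in steps of 2. If its lowest height is at most $\frac12$ and its highest is at least $-\frac12$, it meets the middle levels. Such a node is good by itself, also in the mirror image. We verify the condition of Lemma 4 in two cases.

*Case 1: $b=a$ and $c$ is even.* The nodes with $d\ge|z+\frac12|$ or $d\le-|z-\frac12|$ are partitioned into hooks, which are good by Lemma 5. Every other node has $|d|<|z|$. Its extreme heights are $z\pm(a-1-|d|)$. Since $|z|+|d|<c-1\le a-1$, it meets the middle levels.

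*Case 2: $b=a+1$ and $c$ is odd.* For $d\le0$, the node $(d,z)$ is a copy of the node $(d,z)$ of $\Xi_a\times\Xi_a\times\Xi_c$, with heights lowered by $\frac12$. For $d\ge1$, it is a copy of the node $(d-1,z)$, with heights raised by $\frac12$.

The nodes with $z\ne0$ and either $d\le-|z|$ or $d\ge1+|z|$ are thus partitioned into directed paths that are copies of hooks. Lemma 5 applies to them, with $w\pm\frac12\ge0$ in place of $w$.

For a remaining nonempty node, put $d'=\max(-d,d-1)$. Its heights extend a distance $a-1-d'$ on each side of $z-\frac12$ or of $z+\frac12$. Either $z=0$ or $d'<|z|$, and in both cases $|z|+d'\le a-1$. So the node meets the middle levels.

In both cases the partition of the nodes is preserved by the central symmetry. By Lemma 4, the scan of each part $X$ makes at most $\mu(X)$ queries, so the splitting is lossless by (1.1). The bound on the size of a part follows from $a+b+c\le n+3$.

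It remains to count the parts. In any partition of $E^n$ into symmetric chains, the number of chains of size 2 is
$$\Delta=\binom n{(n+1)/2}-\binom n{(n+3)/2}=\frac{2\phi(E^n)}{n+3}.$$
Partition each part by (F1). The chains of $\Xi_a\times\Xi_b$ have distinct sizes $s$, and $\Xi_s\times\Xi_c$ gives a chain of size 2 only when $s=c\pm1$. So each part gives at most two such chains, and there are at least $\Delta/2$ parts.

On the other hand, $\mu_4=2\phi(E^n)-2\Delta$. By Theorem 5, every lossless splitting has at most $2\Delta$ parts. ∎

For large odd $n$, dimension three cannot be lowered. A symmetric sub-grid $X$ of dimension at most two has $\mu(X)\le2\sqrt{|X|}$. By the Cauchy–Schwarz inequality, a splitting of $E^n$ into such sub-grids has at least $\phi(E^n)^2/2^{n+2}$ parts. This is of order $\phi(E^n)/\sqrt n$, which exceeds the bound in Theorem 6.

## 5. Concluding remarks

On grids of large dimension with bounded sides, optimal monotone recognition needs no global exchange of information. The grid falls into independent sub-grids of polynomial size, and their complexities add up to the lower bound in Alekseev's theorem.

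Two questions remain open. First, the degree of the polynomial in Theorem 4 depends on $k$, because Theorem 3 needs exactly equal pairs of sides. It would become absolute if $\phi=\mu$ held for every grid whose longest side is at most a small constant times $(\sum k_i^2)^{1/2}$; we have not proved this. Second, we have matched the bound of Theorem 5 on the number of parts only for binary cubes of odd dimension. It is natural to ask whether, for large $n$, the grid $\Xi_k^n$ has a lossless splitting in which every part costs $O(nk^2)$ queries. By Theorem 5, this order would be best possible.
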